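\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{fact}{Fact}

\begin{document}

\title{Short Proofs for Coded Cooperative Data Exchange on Undirected Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded cooperative data exchange, $n$ clients on an undirected graph start with subsets of $k$ indivisible packets, and all of them must learn every packet using as few local broadcasts as possible. For $k$ polynomial in $n$, Gonen and Langberg showed that the optimum is NP-hard to approximate within $c\log n$ for some $c>0$. They also gave an uncoded scheme whose approximation ratio is $O(\log n)$ times a factor depending on the instance.

We give short proofs of both results. The hardness follows from one exact identity with the domination number, using a construction of Courtade and Wesel. The approximation guarantees follow from one charging lemma for a greedy rule of Guha and Khuller, with no linear programming, rounding, or intermediate dominating set. This also replaces $\log n$ by $1+\log\Delta$, where $\Delta$ is the maximum degree. Finally, with linear coding the same rule has ratio $O(1+\log\Delta)$ on every solvable instance, over every finite field.
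\end{abstract}

\section{Introduction}

The clients of a broadcast network are the $n$ vertices of an undirected graph $G=(V,E)$. Client $v$ starts with a subset $X_v$ of the packets $X=\{x_1,\dots,x_k\}$. In a round, one client sends one symbol, possibly encoded, which all its neighbors hear. The coded cooperative data exchange problem asks for the least number $NC$ of rounds after which every client knows $X$, and for a scheme attaining it.

El Rouayheb, Sprintson and Sadeghi \cite{RSS} posed the problem on the complete graph. There, over large enough fields, optimal schemes can be found efficiently \cite{SSBR,MPRGR}. Courtade and Wesel \cite{CW} characterized the feasible transmission schedules on arbitrary connected graphs, and observed that computing $NC$ exactly is NP-hard already for $k=1$. Levin, Kowalski and Segal \cite{LKS} obtained logarithmic approximations in a related model, which has no coding and in which each source starts with its own message.

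Our subject is the work of Gonen and Langberg \cite{GL} on approximating $NC$.\footnote{Statement numbers and all comparisons refer to the arXiv version of \cite{GL}. The journal version also treats directed networks, which we do not consider.} Let $d$ and $\bar d$ be the maximum and the average of the numbers $|X_v|$, and let $\Delta$ and $\delta$ be the maximum and minimum degree of $G$. Their main result has two sides.

\begin{itemize}
\item \emph{Intractability} \cite[Theorem 1]{GL}. For some $c>0$ and every $k$ polynomial in $n$, approximating $NC$ within $c\log n$ is NP-hard.
\item \emph{Approximation} \cite[Theorem 4]{GL}. One can efficiently find an uncoded scheme that is optimal up to a factor
\[
O(\log n)\cdot\min\Big\{\frac{k}{k-d},\ \frac{\Delta}{\delta}\cdot\frac{k}{k-\bar d}\Big\}.
\]
This includes their ratio for regular graphs \cite[Theorem 3]{GL}. If the sets $X_v$ are pairwise disjoint, the factor is $O(\log n)$ \cite[Theorem 2]{GL}.
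\end{itemize}

\subsection{Our contribution}

We reprove both sides in full. Section~\ref{sec:model} fixes the model.

Section~\ref{sec:hard} treats intractability. The proof in \cite{GL} relates the case $k=1$ to connected domination, compares connected with ordinary domination, and then joins $k$ copies of a graph. We use one graph for all $k$, on which $NC$ \emph{equals} a given domination number. The construction is essentially the set cover example of \cite[Example 3]{CW}, stated there for exact optimization with $k=1$. Our addition is only the observation that it preserves the optimum for every $k$. In particular it covers $k\ge n$, whereas a network made of $k$ copies has more than $k$ clients.

Section~\ref{sec:alg} contains the main simplification. The algorithm of \cite{GL} solves a linear program, rounds the solution to a dominating set, makes that set connected, and broadcasts along it. Its analysis quotes theorems for the rounding and connecting steps, and reaches $NC$ through several auxiliary linear programs. We choose the broadcasts greedily, two at a time, and compare them directly with the broadcasts of an optimal scheme. One lemma and one change in the order of summation give all three approximation guarantees, and no outside result is needed. Section~\ref{sec:ds} recovers the accompanying bounds of \cite{GL} in terms of domination numbers, where one constant needs correction.

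Section~\ref{sec:coded} is an extension, and is not used in these proofs. It shows that with linear coding the same rule has ratio $O(1+\log\Delta)$ for arbitrary sets $X_v$. This closes the gap of a factor up to $k$ between the two sides of \cite{GL}. We know of no earlier logarithmic guarantee in this generality.

The ingredients have known sources. Choosing two adjacent vertices at a time, and the charging argument of Lemma~\ref{lem:charge}, are due to Guha and Khuller \cite{GK}, who used them for connected dominating sets. Comparing greedy charges with fractional covers goes back to Lov\'asz \cite{L} and Chv\'atal \cite{C}. The elementary counts of broadcasts that we use also appear in \cite{GL}. What we add is to weight the charges by the broadcasts of an optimal coded scheme, and to extend the charging from packets to subspaces.

\section{Model and Preliminaries}
\label{sec:model}

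\subsection{The data exchange problem}

Packets and transmitted symbols are elements of a finite field $F_q$. A scheme fixes in advance the speaker of each round. The speaker sends an arbitrary function of its initial packets and the symbols it has heard. At the end every client must recover all packets, whatever their values. A scheme is \emph{uncoded} if each round forwards one of the packets. The \emph{coding advantage} is the length of the best uncoded scheme divided by $NC$.

We assume that each component of $G$ collectively holds $X$, since otherwise no scheme exists. We also assume that some client lacks a packet, since otherwise $NC=0$. Hence $n\ge2$, $\Delta\ge1$ and $\bar d<k$.

Write $d_v=|X_v|$. Let $N(v)$ be the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. For numbers $(f_v)_{v\in V}$, put $f(S)=\sum_{v\in S}f_v$. Let $H_\Delta=\sum_{i=1}^{\Delta}1/i\le1+\ln\Delta$.

Fix an optimal scheme, and let $t_v$ be the number of rounds in which $v$ speaks. Thus $t(V)=NC$.

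\begin{lemma}
\label{lem:hear}
Every client $v$ satisfies $t(N(v))\ge k-d_v$.
\end{lemma}
\begin{proof}
Fix the values of the packets in $X_v$. The $t(N(v))$ symbols heard by $v$ must distinguish all $q^{k-d_v}$ values of the other packets.
\end{proof}

\subsection{The dominating set problem}

A set of vertices of a graph $\Gamma$ is \emph{dominating} if it meets every closed neighborhood. The least size of such a set is $DS(\Gamma)$. Our reduction starts from the same standard fact as the one in \cite{GL}. It is the only result we use without proof, and it is used only in Section~\ref{sec:hard}.

\begin{fact}[Raz and Safra \cite{RS}]
There is $c_0>0$ such that approximating $DS(\Gamma)$ within $c_0\log m$ on $m$-vertex graphs is NP-hard.
\end{fact}

\section{Intractability Results}
\label{sec:hard}

Given a graph $\Gamma$ and any $k\ge1$, create a sender $u^+$ and a receiver $u^-$ for each vertex $u$ of $\Gamma$. Join the senders in a clique, and join $u^+$ to $v^-$ whenever $u$ and $v$ are equal or adjacent in $\Gamma$. The resulting network is connected. Every sender holds $X$. Every receiver lacks exactly one packet, chosen arbitrarily.

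\begin{lemma}
\label{lem:reduction}
This instance has $NC=DS(\Gamma)$.
\end{lemma}
\begin{proof}
In any scheme each receiver must hear something, and its neighbors are all senders. So $\{u: u^+\text{ speaks}\}$ dominates $\Gamma$. Conversely, if $D$ dominates $\Gamma$, let $u^+$ broadcast $x_1+\dots+x_k$ for each $u\in D$. Every receiver hears this sum and subtracts the packets it holds.
\end{proof}

\begin{theorem}
\label{thm:hard}
There is $c>0$ such that, for every polynomially bounded and efficiently computable $k(n)\ge1$, it is NP-hard to approximate $NC$ within $c\log n$ on connected instances with $n$ clients and $k(n)$ packets.
\end{theorem}
\begin{proof}
Given $\Gamma$ with $m\ge2$ vertices, build the instance above with $n=2m$ and $k=k(n)$. This takes polynomial time and preserves the optimum. As $\log n\le2\log m$, the Fact gives the claim with $c=c_0/2$.
\end{proof}

For $k=1$ we may instead give the packet to a single sender, who informs the others in one round. Then $DS(\Gamma)\le NC\le DS(\Gamma)+1\le2DS(\Gamma)$. So logarithmic hardness also holds for one packet with one initial holder, as noted in \cite{GL}.

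\section{Approximation Algorithm}
\label{sec:alg}

\subsection{The Algorithm}

Treat the packets one after another. While some client lacks the current packet $x$, perform the following \emph{step}.
\begin{enumerate}
\item Among the pairs $(u,w)$ such that $u$ holds $x$ and $u\in N[w]$, choose one for which $N[w]$ contains the most clients lacking $x$.
\item Let $u$ broadcast $x$, and then let $w$ broadcast $x$.
\end{enumerate}
Some edge joins a client holding $x$ to a client lacking it, so each step informs someone. Hence there are at most $nk$ steps, and the running time is polynomial in $n$ and $k$.

Let $R$ be the number of rounds used. When a step informs $g$ new clients, let each of them \emph{pay} $1/g$. Let $p_v$ be the total paid by $v$ for all packets. A step takes two rounds and collects $1$, so $R=2p(V)$.

\begin{lemma}
\label{lem:charge}
For every client $w$, the members of $N[w]$ together pay at most $1+H_\Delta$ for each packet $x$.
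\end{lemma}
\begin{proof}
The first step in which any of them pays for $x$ collects at most $1$ from them. After it, some $u\in N[w]$ holds $x$, so the pair $(u,w)$ is available. List the members that pay later, at most $\Delta$ of them, in reverse order of payment, breaking ties arbitrarily. Just before the $i$th one pays, at least $i$ members of $N[w]$ lack $x$. The greedy step therefore informs at least $i$ clients, and this member pays at most $1/i$.
\end{proof}

Now take any weights $f_v\ge0$ and any $\lambda>0$ such that $f(N[v])\ge\lambda$ whenever $d_v<k$. Clients with $d_v=k$ pay nothing, and $w\in N[v]$ exactly when $v\in N[w]$. Hence
\[
\lambda\,p(V)\le\sum_v p_v\,f(N[v])=\sum_w f_w\,p(N[w]).
\]
By Lemma~\ref{lem:charge}, $p(N[w])\le k(1+H_\Delta)$, and so
\begin{equation}
\label{eq:key}
R\le2(1+H_\Delta)\,\frac{k}{\lambda}\,f(V).
\end{equation}
It remains only to choose $f$.

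\subsection{Disjoint Packet Sets}

\begin{theorem}
\label{thm:disjoint}
If the sets $X_v$ are pairwise disjoint, then $R\le2(1+H_\Delta)NC$. In particular, the coding advantage of such an instance is at most $2(1+H_\Delta)$.
\end{theorem}
\begin{proof}
Fix $v$ and the values of the packets outside $X_v$. This fixes the initial data of all other clients. By induction on the rounds, everything they hear is determined by the $t_v$ symbols sent by $v$. They must recover $X_v$, so $t_v\ge d_v$. With Lemma~\ref{lem:hear} this gives $t(N[v])\ge k$. Apply \eqref{eq:key} with $f=t$ and $\lambda=k$.
\end{proof}

\subsection{Regular Graphs and the General Case}

A broadcast reaches at most $\Delta$ clients. Summing Lemma~\ref{lem:hear} over $v$ therefore gives
\begin{equation}
\label{eq:count}
n(k-\bar d)\le\Delta\cdot NC.
\end{equation}

\begin{theorem}
\label{thm:general}
The ratio $R/NC$, and hence the coding advantage, is at most
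\[
2(1+H_\Delta)\min\Big\{\frac{k}{\max\{1,k-d\}},\ \frac{\Delta}{\delta+1}\cdot\frac{k}{k-\bar d}\Big\}.
\]
On a regular graph it is thus at most $2(1+H_\Delta)k/(k-\bar d)$.
\end{theorem}
\begin{proof}
For the first bound, apply \eqref{eq:key} with $f=t$ and $\lambda=\max\{1,k-d\}$, as Lemma~\ref{lem:hear} permits. For the second, take $f\equiv1$ and $\lambda=\delta+1$, and bound $f(V)=n$ by \eqref{eq:count}.
\end{proof}

Since $1+H_\Delta=O(\log n)$, this proves all the approximation ratios and coding advantage bounds of \cite[Theorems 2--4]{GL}.

\subsection{Bounds by Domination Numbers}
\label{sec:ds}

Theorems 2 and 3 of \cite{GL} also compare $NC$ with the fractional domination number $DS_f$ of $G$. This is the least $f(V)$ over $f\ge0$ with $f(N[v])\ge1$ for all $v$. Taking an optimal $f$ in \eqref{eq:key} gives
\[
NC\le2(1+H_\Delta)\,k\,DS_f.
\]
For disjoint sets the weights $t/k$ are feasible, so $k\,DS_f\le NC$. On a regular graph the constant weight $1/\Delta$ is feasible, so \eqref{eq:count} gives $(k-\bar d)DS_f\le NC$.

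Those two theorems also display the intermediate bound $NC\le k(\frac43DS(G)+1)$, whose constant is too small. Take the $9$-cycle with one packet and one holder. The clients that a chain of broadcasts from the holder has reached form an arc. This arc grows by two vertices once, and by at most one in every other round. So $NC\ge7$, while $\frac43DS(G)+1=5$.

A valid replacement is $NC\le3k\,DS(G)$. Fix a minimum dominating set $D$. While a packet $x$ is missing somewhere, take an edge $uv$ where $u$ holds $x$ and $v$ does not, take $w\in D\cap N[v]$, and let $u,v,w$ broadcast $x$ in turn. All of $N[w]$ then holds $x$, so the same $w$ is never chosen again for $x$.

\subsection{A Tighter Bound with Coding}
\label{sec:coded}

Uncoded schemes can lose a factor of $k$. On a star whose center holds $X$ and whose $i$th leaf lacks only $x_i$, for $i=1,\dots,k$, they need $k$ rounds while $NC=1$. We now let the greedy rule send linear combinations.

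Let $W_v\subseteq F_q^k$ be the span of the coefficient vectors of the packets and combinations that $v$ currently knows. Call $\dim W_v$ the \emph{rank} of $v$; it starts at $d_v$. While some rank is below $k$, perform the following step.
\begin{enumerate}
\item Among the pairs $(u,w)$ with $u\in N[w]$, choose one maximizing the size of $M=\{v\in N[w]:W_u\not\subseteq W_v\}$.
\item Find $z\in W_u$ with $z\notin W_v$ for at least half of the $v\in M$.
\item Let $u$, and then $w$, broadcast $\sum_j z_jx_j$.
\end{enumerate}

We find $z$ by the method of conditional expectations. Take a basis $b_1,\dots,b_s$ of $W_u$, and assign each $v\in M$ to the last index $i$ with $b_i\notin W_v$. Then $z=\sum_j a_jb_j$ lies in $W_v$ exactly when $\sum_{j\le i}a_jb_j$ does. Given $a_1,\dots,a_{i-1}$, this happens for at most one $a_i\in\{0,1\}$. So we can choose $a_1,a_2,\dots$ in order, each time ensuring $z\notin W_v$ for at least half of the clients assigned to the current index.

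The chosen $M$ is nonempty. Otherwise adjacent clients would have equal spaces, and as each component holds $X$, all ranks would be $k$. Hence each step raises some rank, and there are at most $nk$ steps. Each is carried out by Gaussian elimination.

A step raises each rank by at most one. If $g$ ranks rise, let each of these $g$ clients pay $1/g$, and again let $p_v$ be the total paid by $v$. The greedy choice gives the following property, for all $w$, $r$ and $i\ge1$.
\begin{quote}
$(\ast)$ If a step starts with some $u\in N[w]$ of rank at least $r$, and with at least $i$ members of $N[w]$ of rank below $r$, then each payment in that step is at most $2/i$.
\end{quote}
Indeed, the pair $(u,w)$ has $|M|\ge i$, so the step has $g\ge i/2$.

Let $y_v=p_v/(k-d_v)$ be the average payment of $v$, with $y_v=0$ if $d_v=k$.

\begin{lemma}
\label{lem:coded}
Every client $w$ satisfies $y(N[w])\le1+4H_\Delta$.
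\end{lemma}
\begin{proof}
Let $\rho=\max_{v\in N[w]}d_v$. Split the payments of the members of $N[w]$ according to the rank that the payer reaches.

\emph{Ranks at most $\rho$.} At most $\Delta$ members start below $\rho$. List them in reverse order of reaching rank $\rho$, breaking ties arbitrarily. While the $i$th is below $\rho$, so are all those listed before it. By $(\ast)$, each of its $\rho-d_v\le k-d_v$ payments of this kind is at most $2/i$. These payments thus contribute at most $2H_\Delta$ to $y(N[w])$.

\emph{Ranks above $\rho$.} Fix $r$ with $\rho<r\le k$. The first step in which a member reaches rank $r$ collects at most $1$. Among the at most $\Delta$ members that reach $r$ later, the $i$th from last pays at most $2/i$, by $(\ast)$. So at most $1+2H_\Delta$ is paid for each of the $k-\rho$ values of $r$. In $y(N[w])$ each such payment is divided by $k-d_v\ge k-\rho$. These payments thus contribute at most $1+2H_\Delta$.
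\end{proof}

\begin{theorem}
\label{thm:coded}
For every solvable instance on an undirected graph, over every finite field, a linear scheme with at most $(2+8H_\Delta)NC$ rounds can be found deterministically with a number of field operations polynomial in $n$ and $k$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:hear} and~\ref{lem:coded}, the number of steps is
\begin{align*}
\sum_v y_v(k-d_v)&\le\sum_v y_v\,t(N[v])\\
&=\sum_w t_w\,y(N[w])\le(1+4H_\Delta)NC.
\end{align*}
Each step takes two rounds.
\end{proof}

\section{Concluding remarks}

The intractability theorem of \cite{GL} reduces to the identity in Lemma~\ref{lem:reduction}, and its approximation theorems reduce to inequality \eqref{eq:key}. For undirected networks with polynomially many indivisible packets, Theorems~\ref{thm:hard} and~\ref{thm:coded} show that the best ratio attainable in polynomial time is $\Theta(\log n)$, unless $\mathrm{P}=\mathrm{NP}$. Both charging lemmas use the fact that a client who can hear $w$ can also speak to $w$, so they do not carry over to directed networks.

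\end{document}
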